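\documentclass[11pt]{article}
\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Polynomial-Time Learning of Optimal Step Sizes by Unrolling,\\
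and the Global Minima of Deep Linear Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning the $k$ step sizes of a gradient method by differentiating through its iterations, on a distribution of quadratic tasks. We prove that gradient descent on this non-convex objective converges to the optimal schedule from every initialization with distinct entries. With a logarithmic loss, the number of iterations is polynomial in $k$ for regular spectral distributions, including Gaussian least squares. We then consider $k$-layer linear attention with a separate key-query matrix in each layer. For every depth and in sufficiently high dimension, we determine all global minimizers of the in-context regression loss, and show that gradient descent finds one when the layers start near distinct multiples of the identity. As the dimension grows, the trained network implements a Chebyshev iteration.
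\end{abstract}

\section{Introduction}

Many machine learning systems are trained to carry out an iterative algorithm. This is explicit in deep unfolding and in learned optimizers \citep{gregor2010,maclaurin2015,andrychowicz2016}, and it is a leading explanation of in-context learning in transformers \citep{oswald2023}. It is usually easy to show that such a system can represent a fast algorithm. It is much less clear that gradient-based training will find one, especially when each iteration has its own parameters.

The basic instance of this question is learning the step sizes $a_1,\ldots,a_k$ of $k$ gradient steps on a random quadratic. The expected squared error after these steps has the form
\begin{equation}\label{eq:loss}
L(\ba)~:=~\int\prod_{i=1}^{k}(1-a_i\lambda)^2\,d\mu(\lambda)~,
\end{equation}
where $\mu$ is a spectral measure determined by the tasks. The minimizers of \eqref{eq:loss} are given by the zeros of an orthogonal polynomial, and yield accelerated methods \citep{young1953,fischer1996,pedregosa2020}. However, $L$ is a non-convex polynomial of degree $2k$, whose gradients can be exponentially large or small. \citet{takabe2020} observed numerically that training produces schedules resembling Chebyshev steps, but did not prove that training converges to them. \citet{wang2021} proved that training succeeds if all steps share a \emph{single} step size, and showed that taking the logarithm of the loss keeps the gradients under control. A single step size cannot accelerate, so their result leaves open whether training discovers acceleration.

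The theory of in-context regression has a similar gap. Multi-layer linear attention implements gradient steps in which each $a_i$ is replaced by a matrix $A_i$. For one layer, both the global minimizers and the training dynamics are understood \citep{ahn2023,mahankali2024,zhang2024}. For general depth, \citet{ahn2023} showed that the gradient norm has infimum zero over networks in which every $A_i$ is a multiple of the inverse data covariance, and their experiments converge to such networks. Whether these networks are globally optimal, and whether training provably reaches them, remained open. \citet{gatmiry2024} obtained optimality and convergence results for \emph{looped} networks, where all layers share one matrix, and \citet{barnfield2026} analyze a cross-attention model with shared parameters. To the best of our knowledge, no comparable result is available for arbitrarily many untied layers.

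In this paper, we settle the question for \eqref{eq:loss}. Gradient descent converges to a global minimum from \emph{every} initialization with distinct entries. On the logarithmic loss, the number of iterations is polynomial in $k$ and in a regularity parameter of $\mu$, and logarithmic in the accuracy and in the smallest initial gap. The regularity parameter is itself polynomial in natural examples. In \secref{sec:attention} we turn to the attention model of \citet{ahn2023}. For any depth, and for large dimension proportional to the prompt length, we prove that its loss has exactly $k!$ global minimizers over all tuples of matrices, namely the orderings of the optimal schedule times the inverse covariance. For isotropic data, we also prove that gradient descent on the full matrices converges to one of them, from a neighborhood of any tuple of distinct multiples of the identity.

We should be clear about the scope of these results. If $\mu$ is known, the optimal schedule can be computed by linear algebra, so our subject is the behavior of training rather than the complexity of the problem. The tasks are noiseless, and the attention layers update the labels but not the covariates. The results for general matrices hold above a dimension threshold which depends on the depth. They do not cover training from a zero-mean random matrix initialization, which remains open.

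Our analysis of \eqref{eq:loss} tracks the gaps $a_i-a_j$, each of which is multiplied by an explicit factor at every iteration, and then applies a Polyak-\L{}ojasiewicz inequality \citep{polyak1963}. This technique was used by \citet[Lemmas 10 and 11]{shamir2019} for objectives of the form $f(\prod_i w_i)$, where the convergence time is exponential in $k$. In our setting the factors are entries of a Gram matrix. This lets us deduce that the Gram matrix is well conditioned wherever the gradient is small, and leads to a polynomial bound.

\section{Preliminaries}

\textbf{Notation.} Vectors are written in bold, and $\norm{\cdot}_2$ is the Euclidean norm. For matrices, $\norm{\cdot}_{\op}$ and $\norm{\cdot}_F$ are the operator and Frobenius norms, and $\tau(M):=\tr(M)/d$ for $M\in\reals^{d\times d}$. For real polynomials in $\lambda$, we write $\inner{q,r}:=\int qr\,d\mu$ and $\norm{r}^2:=\inner{r,r}$. We let $p_{\ba}(\lambda):=\prod_i(1-a_i\lambda)$, so that $L(\ba)=\norm{p_{\ba}}^2$.

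\textbf{Unrolling.} A task is a quadratic $\frac12(\bw-\bw^*)^\top S(\bw-\bw^*)$ with $S\succeq0$. Starting from $\bw_0=0$, gradient steps of sizes $a_1,\ldots,a_k$ give $\bw^*-\bw_k=p_{\ba}(S)\bw^*$. If $(\lambda_j,\bv_j)$ are the eigenpairs of $S$, then $\E\norm{\bw^*-\bw_k}_2^2$ equals \eqref{eq:loss} with $\mu=\E\sum_j(\bv_j^\top\bw^*)^2\delta_{\lambda_j}$.

\textbf{The Optimal Polynomial.} Let $p^*$ minimize $\norm{p}$ over all polynomials of degree at most $k$ with $p(0)=1$, and let $L^*:=\norm{p^*}^2$. This is the least error of any method which combines $k$ gradients with fixed scalar coefficients, including momentum methods. Let $\Vcal$ be the $k$-dimensional space of polynomials of degree at most $k$ which vanish at $0$. Then $p^*$ is characterized by $p^*(0)=1$ and $p^*\perp\Vcal$. In other words, it is the $k$-th orthogonal polynomial of $\lambda\,d\mu(\lambda)$.

\textbf{Training.} Following \citet{wang2021}, we mainly train on $F(\ba):=\frac12\log L(\ba)$. Given $\ba(1)$ and learning rates $\eta_t>0$, the iterates are
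\begin{equation}\label{eq:gd}
\ba(t+1)~=~\ba(t)-\eta_t\nabla F(\ba(t))~.
\end{equation}
Gradient descent on $\frac12L$ with learning rate $\eta$ is the special case $\eta_t=\eta L(\ba(t))$.

\section{Polynomial Convergence Time for Learning Step Sizes}\label{sec:main}

Our bounds depend on $\mu$ only through how sharply a polynomial weight can concentrate it:

\begin{assumption}\label{assump:mu}
The measure $\mu$ on $[0,\infty)$ has finite moments of orders $0,\ldots,2k$ and at least $k+1$ points in its support. The numbers $\sigma,\Lambda>0$ are such that for every polynomial $r$ of degree at most $k-1$ and every $c\in\reals$,
\[
\norm{\lambda r}\le\Lambda\norm{r}\qquad\text{and}\qquad\norm{(\lambda-c)r}\ge\sigma\norm{r}~.
\]
We let $\chi:=\Lambda/\sigma\ge1$ and $\bar\eta:=1/(2k\chi^2\Lambda^2)$.
\end{assumption}

The inequalities say that under the probability measure proportional to $r^2d\mu$, the variable $\lambda$ has second moment at most $\Lambda^2$ and variance at least $\sigma^2$. Since $r$ has at most $k-1$ zeros, this variance is positive. By compactness, suitable $\sigma,\Lambda$ therefore exist for \emph{every} $\mu$ satisfying the first sentence. The next lemma shows that $\chi$ is polynomially bounded in two standard cases, even if the spectrum reaches $0$.

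\begin{lemma}\label{lem:examples}
Assumption \ref{assump:mu} holds with the following parameters:
\begin{itemize}
\item $\Lambda=1$ and $\chi=\Ocal(Bk^2)$, if $\mu$ has a density on $[m,1]$, where $0\le m\le\frac12$, whose largest and smallest values have ratio at most $B$.
\item $\chi=\Ocal(\kappa(n+k)^8)$, if $\mu$ is the expected empirical spectral distribution of $S=X^\top X/n$, where $X\in\reals^{n\times d}$ has i.i.d.\ $\Ncal(0,\Sigma)$ rows, $n\ge d$, and $I/\kappa\preceq\Sigma\preceq I$.
\end{itemize}
\end{lemma}
\begin{proof}
For a polynomial $Q$ of degree at most $N$ and an interval $J$, Markov's inequality states that $\max_J|Q'|\le2N^2\max_J|Q|/|J|$. Integrating $|Q|$ next to its maximum gives
\begin{equation}\label{eq:markov}
\max_J|Q|~\le~\frac{4N^2}{|J|}\int_J|Q|~.
\end{equation}
In the first case, this shows that $r^2d\mu/\norm{r}^2$ has density $\Ocal(Bk^2)$, and hence standard deviation $\Omega(1/(Bk^2))$.

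In the second case, the unordered singular values $s_j$ and right singular vectors $\bv_j$ of $X$ have density proportional to
\[
\prod_js_j^{n-d}\prod_{i<j}|s_i^2-s_j^2|\cdot\exp\Big(-\frac12\sum_js_j^2\,\bv_j^\top\Sigma^{-1}\bv_j\Big)
\]
with respect to Lebesgue and Haar measure \citep{muirhead1982}, and $\mu$ is the law of $s_1^2/n$. The squares of the required inequalities are linear in $\mu$, so we may condition on everything except $s_1$. Let $b=\bv_1^\top\Sigma^{-1}\bv_1\in[1,\kappa]$ and $z=s_1\sqrt b$, so that $\lambda=z^2/(bn)$. After weighting by $r^2$ and normalizing, $z$ has density $|Q(z)|e^{-z^2/2}$ on $(0,\infty)$, where $\deg Q\le N:=2n+4k$.

By \eqref{eq:markov}, $|Q|\le7N^2$ on $[0,1]$. Chebyshev's growth bound then gives $|Q(z)|\le7N^2(4z)^N$ for $z\ge1$. Hence the event $z>16N$ contributes at most $\frac14$ to $\E[1+z^4]$, and $\E[z^4]=\Ocal(N^4)$. On subintervals of $[0,16N]$ of length $1/(16N)$, the Gaussian factor varies by a factor of at most $e$, so by \eqref{eq:markov} the density is $\Ocal(N^3)$ there. Thus for some $h=\Omega(N^{-6})$, the variable $z^2$ falls in any interval of length $h$ with probability at most $\frac12$. We may therefore take $\Lambda=\Ocal(N^2/n)$ and $\sigma=\Omega(N^{-6}/(\kappa n))$.
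\end{proof}

\subsection{The Logarithmic Loss}

We require very little of the initialization:

\begin{assumption}\label{assump:init}
The entries of $\ba(1)$ are distinct and lie in $[-1/\sigma,1/\sigma]$. We let $\omega:=\min\{1,\Lambda\min_{i\ne j}|a_i(1)-a_j(1)|\}$.
\end{assumption}

The range condition can always be met by decreasing $\sigma$. If the entries are drawn independently and uniformly from an interval of length $\beta\le1/\Lambda$, then $\omega\ge\Lambda\beta\delta/k^2$ with probability at least $1-\delta$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{assump:mu}, $p^*=p_{\ba^*}$ for a vector $\ba^*$ with distinct positive entries. Suppose also that Assumption \ref{assump:init} holds, and that $\theta\bar\eta\le\eta_t\le\bar\eta$ for some $\theta>0$ and all $t$. Then $L(\ba(t))$ is non-increasing, and $\ba(t)$ converges to the rearrangement of $\ba^*$ which is ordered like $\ba(1)$. Moreover, for any $\epsilon\in(0,1]$, we have $L(\ba(t))\le(1+\epsilon)L^*$ for all $t\ge T/\theta$, where
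\[
T~=~\Ocal\left(k^2\chi^8\log(2\chi)+k\chi^4\log\frac{2}{\omega\epsilon}\right).
\]
\end{theorem}

Here $\Ocal(\cdot)$ hides a universal constant, and we have not tried to optimize the exponents. The guarantee is multiplicative, which matters because $L^*$ is often exponentially small in $k$. Distinctness cannot be dropped: by symmetry, equal entries remain equal, and so cannot converge to $\ba^*$. The proofs of all theorems are in \secref{sec:proofs}.

The main idea is as follows. Let $H$ be the Gram matrix of the polynomials $\partial p_{\ba}/\partial a_i$, divided by $L(\ba)$, and let $\bg=-\nabla F$. These satisfy the identity
\[
g_i-g_j~=~(a_i-a_j)H_{ij}~,
\]
which we use twice. If $a_i$ and $a_j$ are close, the two polynomials are nearly equal, so $H_{ij}>0$ and the gap grows geometrically. Once all gaps are large, the identity shows that a small gradient forces $H$ to be nearly diagonal. The derivatives of $p_{\ba}$ then form a well-conditioned basis of $\Vcal$, and near-stationarity in $\ba$ implies near-optimality in the convex problem over polynomials.

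\subsection{Finitely Many Tasks}

\thmref{thm:main} also applies to the spectral measure $\hat\mu$ of a finite training set. For example, consider the first case of \lemref{lem:examples}, with $N$ i.i.d.\ tasks satisfying $\norm{\bw^*}_2=1$. Fix a $\mu$-orthonormal basis of the polynomials of degree at most $k$. Its Gram matrix under the measure of one task has mean $I$, and by \eqref{eq:markov} has trace at most $K=16Bk^2$. By the matrix Chernoff bound \citep{tropp2012}, the average of these matrices has all eigenvalues in $[1-\epsilon,1+\epsilon]$, except with probability $2(k+1)\exp(-N\epsilon^2/3K)$. On that event, and for $\epsilon\le\frac12$, the measure $\hat\mu$ satisfies Assumption \ref{assump:mu} with $\sigma/2$ in place of $\sigma$. Training on $\hat\mu$ thus reaches population loss $\frac{(1+\epsilon)^2}{1-\epsilon}L^*$, with polynomially many tasks and iterations.

\subsection{The Loss Without a Logarithm}

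Gradient descent on $L$ itself has the same limit. However, at the corresponding learning rates it is slower by a factor of $L(\ba(1))/L^*$, up to polynomial terms.

\begin{theorem}\label{thm:raw}
Under Assumptions \ref{assump:mu} and \ref{assump:init}, let $L_1=L(\ba(1))$, and run gradient descent on $\frac12L$ with learning rate $\theta\bar\eta/L_1$, where $\theta\in(0,1]$. Then the conclusions of \thmref{thm:main} hold with $T$ replaced by $TL_1/L^*$. On the other hand, $L(\ba(t))\ge L_1/(2t)$ for all $t$.
\end{theorem}

For instance, let $\mu$ be a probability measure on $[m,1]$ for a fixed $m>0$, and suppose $|a_i(1)|\le1/(2k)$. Then $L_1\ge\frac14$ and $L^*\le(1-m)^{2k}$, so reaching loss $2L^*$ takes $\exp(\Omega(k))$ iterations.

\section{Deep Linear Attention}\label{sec:attention}

We now consider the model of \citet{ahn2023}. A prompt consists of i.i.d.\ covariates $\bx_1,\ldots,\bx_{n+1}\sim\Ncal(0,\Sigma)$ in $\reals^d$. The labels are $y_l=\bx_l^\top\bw^*$ for $l\le n$, where $\bw^*\sim\Ncal(0,\Sigma^{-1})$ is independent of the covariates, and $y_{n+1}=0$. Layer $i$ has a key-query matrix $A_i\in\reals^{d\times d}$, and updates all labels by
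\[
y_l~\leftarrow~y_l-\frac1n\sum_{j=1}^n(\bx_l^\top A_i\bx_j)\,y_j~.
\]
After $k$ layers, the network outputs $-y_{n+1}$ as its prediction of $\bx_{n+1}^\top\bw^*$. Let $A=(A_1,\ldots,A_k)$ and $S=\frac1n\sum_{j\le n}\bx_j\bx_j^\top$. By induction on the layers, the prediction error is $\bx_{n+1}^\top P_A\bw^*$, where
\[
P_A~:=~(I-A_kS)\cdots(I-A_1S)~.
\]
The mean squared error, divided by $d$, is therefore
\begin{equation}\label{eq:risk}
R(A)~:=~\frac1d\,\E\norm{\Sigma^{1/2}P_A\Sigma^{-1/2}}_F^2~.
\end{equation}
Let $\mu_d$ be the expected empirical spectral distribution of $S$ when $\Sigma=I$. In this section, $L$, $p^*$, $L^*$ and $\ba^*$ refer to $\mu_d$. We write $\ba I:=(a_1I,\ldots,a_kI)$ and $\norm{A}_{\op}:=\max_i\norm{A_i}_{\op}$.

We first consider training, with $\Sigma=I$. All $kd^2$ parameters are updated:
\begin{equation}\label{eq:gdmat}
A(t+1)~=~A(t)-\eta\,G(A(t))~,\qquad G:=d\cdot\nabla\left(\tfrac12\log R\right).
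\end{equation}

\begin{theorem}\label{thm:train}
Let $\Sigma=I$, let $\ba\in[-1,1]^k$ have distinct entries, and order $\ba^*$ like $\ba$.
\begin{enumerate}
\item Let $n\ge d$ and $A(1)=\ba I$. For some $\eta=1/\mathrm{poly}(n,k)$, the iterates converge to $\ba^*I$, and $R(A(t))\le(1+\epsilon)L^*$ after $\mathrm{poly}(n,k)\cdot\log\frac{2}{\omega\epsilon}$ iterations, with $\omega$ as in Assumption \ref{assump:init}.
\item Fix $k$ and $\ba$, and let $n=n(d)$ satisfy $d/n\to\gamma\in(0,\infty)$. For every sufficiently small $\eta>0$, there are $c,C>0$ and $\rho<1$, independent of $d$, such that the following holds for all large $d$. If $\norm{A(1)-\ba I}_{\op}\le c$, then $\norm{A(t)-\ba^*I}_{\op}\le C\rho^t$ for all $t$.
\end{enumerate}
\end{theorem}

Since the radius $c$ is measured in operator norm, the second part allows (with high probability) independent Gaussian noise of variance $c'/d$ in every entry, for a small constant $c'>0$. Our last theorem shows that the limit is globally optimal, and that there are no global minimizers of any other form.

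\begin{theorem}\label{thm:global}
Fix $k$, and let $n=n(d)$ satisfy $d/n\to\gamma\in(0,\infty)$. For all large $d$ and every $\Sigma\succ0$, the global minimizers of \eqref{eq:risk} over $(\reals^{d\times d})^k$ are exactly the $k!$ rearrangements of $(a_1^*\Sigma^{-1},\ldots,a_k^*\Sigma^{-1})$. Moreover, if $\ba^*$ is sorted in increasing order, then
\[
\lim_{d\to\infty}a_j^*~=~\left(1+\gamma+2\sqrt\gamma\cos\frac{j\pi}{k+1}\right)^{-1}.
\]
\end{theorem}

Together with \thmref{thm:main}, the last formula confirms the observation of \citet{takabe2020} on large Gaussian problems, with one adjustment. The learned steps are those of the Chebyshev polynomial of the second kind, whereas the worst-case optimal steps use the first kind.

The difficulty in \thmref{thm:global} is that rotational symmetry alone does not give the result. Averaging a network over rotations produces a polynomial in $S$ whose coefficients depend on traces of powers of $S$. Such a polynomial can adapt to the prompt, and may have error below $L^*$. We show that this gain is at most $\Ocal(d^{-2})$, so that a network with loss at most $L^*$ must compute almost exactly $p^*(S)$. We then recover the layers one at a time from the function they compute, and find that each is close to a multiple of the identity. The local analysis behind \thmref{thm:train} completes the argument.

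\section{Proofs}\label{sec:proofs}

\subsection{Proof of \thmref{thm:main}}

Replacing $(\lambda,\ba,\eta_t)$ by $(\lambda/\Lambda,\Lambda\ba,\Lambda^2\eta_t)$, we may assume that $\Lambda=1$. Then $\sigma=1/\chi$, $\eta_t\le1/(2k\chi^2)$, and $\ba(1)\in[-\chi,\chi]^k$. Given $\ba$, write $p=p_{\ba}$. Let $p_i$ be this product with the $i$-th factor omitted, and $p_{ij}$ the product with factors $i$ and $j$ omitted. Define
\[
u_i:=\lambda p_i=-\frac{\partial p}{\partial a_i}~,\qquad
g_i:=\frac{\inner{p,u_i}}{L}=-\frac{\partial F}{\partial a_i}~,\qquad
H_{ij}:=\frac{\inner{u_i,u_j}}{L}~.
\]
The proof consists of four lemmas.

\begin{lemma}\label{lem:factor}
If $\deg r\le k-1$ and $a\in\reals$, then $\norm{(1-a\lambda)r}\ge\norm{r}/\chi\ge\norm{\lambda r}/\chi$. Consequently, $|H_{ij}|\le\chi^2$ and $|g_i|\le\chi$ everywhere. Moreover, $H_{ii}\ge1/(4\chi^2)$ if $|a_i|\le\chi$.
\end{lemma}
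\begin{proof}
Assume $\norm{r}=1$, and let $m_1,m_2$ be the first two moments of $r^2d\mu$. Then
\[
\norm{(1-a\lambda)r}^2~=~1-2am_1+a^2m_2~\ge~\frac{m_2-m_1^2}{m_2}~\ge~\sigma^2~,
\]
since $m_2=\norm{\lambda r}^2\le1$. Taking $r=p_i$ gives $H_{ii}\le\chi^2$, and the bounds on $H_{ij}$ and $g_i$ follow by Cauchy-Schwarz. Finally, Assumption \ref{assump:mu} with $c=0$ gives $\norm{p_i}\le\chi\norm{u_i}$, so $\norm{p}=\norm{p_i-a_iu_i}\le2\chi\norm{u_i}$.
\end{proof}

\begin{lemma}\label{lem:descent}
At every $\ba$,
\begin{equation}\label{eq:identity}
g_i-g_j=(a_i-a_j)H_{ij}\qquad\text{and}\qquad\nabla^2F=2H-\mathrm{diag}(H)-2\bg\bg^\top~.
\end{equation}
The iterates remain in $[-\chi,\chi]^k$, and satisfy $F(\ba(t+1))\le F(\ba(t))-\frac{\eta_t}{2}\norm{\bg(t)}_2^2$.
\end{lemma}
\begin{proof}
For $i\ne j$, we have
\begin{equation}\label{eq:uij}
u_i-u_j=(a_i-a_j)\lambda^2p_{ij}\qquad\text{and}\qquad p\cdot\lambda^2p_{ij}=u_iu_j~,
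\end{equation}
which gives the first identity. Also, $\partial_i\partial_jp=\lambda^2p_{ij}$ and $\partial_i^2p=0$. Hence $\nabla^2L=2L(2H-\mathrm{diag}(H))$, and together with $\nabla L=-2L\bg$ this gives the second identity. In particular, $\nabla^2F\preceq2H\preceq2k\chi^2I$ everywhere, and the descent inequality follows from Taylor's theorem.

Since $p=p_i-a_iu_i$, we have $g_i=H_{ii}(z_i-a_i)$, where $z_i:=\inner{p_i,u_i}/\norm{u_i}^2$. Here $0<z_i\le\chi$, because $\inner{p_i,u_i}=\int\lambda p_i^2\,d\mu>0$ and $\norm{p_i}\le\chi\norm{u_i}$. As $\eta_tH_{ii}\le1$, the new value $a_i+\eta_tg_i$ is a convex combination of $a_i$ and $z_i$.
\end{proof}

\begin{lemma}\label{lem:gap}
The order of the entries of $\ba(t)$ never changes, and for $i\ne j$,
\[
|a_i(t)-a_j(t)|~\ge~\min\left\{\frac1{2\chi}~,~\omega\exp\Big(\frac{1}{16\chi^2}\sum_{s<t}\eta_s\Big)\right\}.
\]
\end{lemma}
\begin{proof}
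By \eqref{eq:identity}, one iteration multiplies $a_i-a_j$ by $1+\eta_tH_{ij}\ge\frac12$. So the order is preserved, and a gap larger than $1/\chi$ is at least $1/(2\chi)$ after the iteration.

Suppose instead that $|a_i-a_j|\le1/\chi$. Let $r=\lambda p_{ij}$, which has degree at most $k-1$ and satisfies $u_i=(1-a_j\lambda)r$. By \eqref{eq:uij} and \lemref{lem:factor},
\[
\norm{u_i-u_j}~=~|a_i-a_j|\cdot\norm{\lambda r}~\le~\norm{u_i}~.
\]
Squaring gives $2\inner{u_i,u_j}\ge\norm{u_j}^2$, so $H_{ij}\ge1/(8\chi^2)$. The gap is thus multiplied by at least $1+\eta_t/(8\chi^2)\ge\exp(\eta_t/(16\chi^2))$. The lemma follows by induction on $t$.
\end{proof}

\begin{lemma}\label{lem:pl}
Suppose that $\ba\in[-\chi,\chi]^k$ has all gaps at least $1/(2\chi)$, and let $\Delta:=\frac12\log(L(\ba)/L^*)$. Then either $\norm{\bg}_2\ge1/(64\chi^3)$, or $\Delta\le8\chi^2\norm{\bg}_2^2\le\frac12$.
\end{lemma}
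\begin{proof}
Assume that $\norm{\bg}_2<1/(64\chi^3)$. For each $i$, the separation gives $\sum_{j\ne i}(a_i-a_j)^{-2}\le8\chi^2\sum_{l\ge1}l^{-2}\le16\chi^2$. By \eqref{eq:identity},
\[
\sum_{i\ne j}H_{ij}^2~\le~\sum_{i\ne j}\frac{2g_i^2+2g_j^2}{(a_i-a_j)^2}~\le~64\chi^2\norm{\bg}_2^2~\le~\left(\frac1{8\chi^2}\right)^2.
\]
The diagonal entries of $H$ are at least $1/(4\chi^2)$, so $H\succeq I/(8\chi^2)$. In particular, $u_1,\ldots,u_k$ form a basis of $\Vcal$. Since $p-p^*\in\Vcal$ and $p^*\perp\Vcal$, the orthogonal projection of $p$ on $\Vcal$ is $p-p^*$, whose squared norm is $L-L^*$. Computing this projection in the basis $(u_i)$ gives
\[
1-\frac{L^*}{L}~=~\bg^\top H^{-1}\bg~\le~8\chi^2\norm{\bg}_2^2~\le~\frac12~.
\]
It remains to note that $-\frac12\log(1-x)\le x$ for $x\in[0,\frac12]$.
\end{proof}

We can now prove the theorem. By \lemref{lem:gap}, all gaps are at least $1/(2\chi)$ after the first $\lceil32k\chi^4\log(1/\omega)/\theta\rceil$ iterations. By Lemmas \ref{lem:descent} and \ref{lem:pl}, each later iteration is of one of two types:
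\begin{itemize}
\item It decreases $\Delta$ by at least $\theta/(2^{14}k\chi^8)$.
\item It starts with $\Delta\le\frac12$, and multiplies $\Delta$ by at most $1-\theta/(32k\chi^4)$.
\end{itemize}
Hence $\Delta\to0$, and $p_{\ba(t)}\to p^*$. Any limit point $\ba^*$ of the bounded sequence $\ba(t)$ satisfies $p_{\ba^*}=p^*$, has distinct entries, and is ordered like $\ba(1)$. These properties determine it, so $\ba(t)\to\ba^*$. At $\ba^*$ we have $\bg=0$, so $a_i^*=z_i>0$ in the notation of the proof of \lemref{lem:descent}.

Finally, removing the factors one at a time gives $\norm{p_{\ba^*}}\ge\chi^{-k}\norm{1}$ and $\norm{p_{\ba(1)}}\le(2\chi)^k\norm{1}$. Thus $\Delta\le k\log(2\chi^2)$ throughout, and there are $\Ocal(k^2\chi^8\log(2\chi)/\theta)$ iterations of the first type. After $\Ocal(k\chi^4\log(2/\epsilon)/\theta)$ iterations of the second type we have $\Delta\le\epsilon/4$, which implies $L\le(1+\epsilon)L^*$.

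\subsection{Proof of \thmref{thm:raw}}

Again assume $\Lambda=1$, and let $L_t=L(\ba(t))$. The iterates follow \eqref{eq:gd} with $\eta_t=\theta\bar\eta L_t/L_1$. By induction and \lemref{lem:descent}, $L^*\le L_t\le L_1$, so \thmref{thm:main} applies with $\theta L^*/L_1$ in place of $\theta$.

For the lower bound, \lemref{lem:factor} gives $\norm{\nabla F}_2\le\sqrt k\chi$ everywhere. One iteration therefore decreases $F$ by at most $\eta_tk\chi^2\le L_t/(2L_1)$. In terms of $y_t=L_1/L_t\ge1$, this says that $y_{t+1}\le y_te^{1/y_t}\le y_t+2$. Since $y_1=1$, we get $y_t\le2t$.

\subsection{Proof of \thmref{thm:train}}\label{sec:prooftrain}

Let $\Sigma=I$. The function $R$ is invariant under conjugating all $A_i$ by the same orthogonal matrix. Hence each $G_i(\ba I)$ commutes with all orthogonal matrices, and is a multiple of $I$. Since $R(\ba I)=L(\ba)$, it follows that $G(\ba I)=\nabla F(\ba)I$. So on multiples of the identity, \eqref{eq:gdmat} coincides with \eqref{eq:gd}, and the first part follows from \thmref{thm:main} and \lemref{lem:examples}.

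In the rest of the paper, $k$ is fixed, $d/n\to\gamma$, and $d$ is large. Constants may depend on $k$ and $\gamma$, but not on $d$. We write $S=X^\top X/n$, where $X\in\reals^{n\times d}$ has i.i.d.\ standard Gaussian entries. We use the following standard facts, for each fixed $l$ (see \citealp{bai2010} for the first two):
\begin{itemize}
\item $\E\norm{S}_{\op}^l=\Ocal(1)$.
\item The moments of $\mu_d$ converge to those of the Marchenko-Pastur law $\mu_\infty$, for which $\lambda\,d\mu_\infty$ has density proportional to $\sqrt{(4\gamma-(\lambda-1-\gamma)^2)_+}$.
\item $\mathrm{Var}(\tau(S^l))=\Ocal(d^{-2})$. This follows from the Gaussian Poincar\'e inequality, since $\norm{\nabla_X\tau(S^l)}_F^2=4l^2\tau(S^{2l-1})/(dn)$.
\end{itemize}
The law $\mu_\infty$ has infinite support, and the best constants in Assumption \ref{assump:mu} are continuous in the moments. So the assumption holds with common $\Lambda$ and $\sigma\le1$ for $\mu_\infty$ and all $\mu_d$ with $d$ large. Likewise $p^*$, $L^*$ and $\ba^*$ (in any fixed order) converge to their counterparts for $\mu_\infty$. In particular, $L^*$ and the $a_i^*$ are bounded away from $0$ and $\infty$.

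Write $P_A=P_{>i}(I-A_iS)P_{<i}$. Then
\[
G_i(A)~=~-\E\left[P_{>i}^\top P_AP_{<i}^\top S\right]/R(A)~.
\]
By the first fact, the numerator and denominator have all derivatives bounded on bounded sets, with respect to $\norm{\cdot}_{\op}$ and uniformly in $d$. Also, $R\ge L^*$ on multiples of the identity. Therefore, $G$ has uniformly bounded first and second derivatives within a constant distance of any bounded set of tuples $\bb I$.

\begin{lemma}\label{lem:local}
Take $\ba^*$ in any order. There are constants $c_0,c_1,\eta_0>0$, and a norm $\norm{\cdot}_*$ equivalent to $\norm{\cdot}_{\op}$ uniformly in $d$, such that if $\norm{A-\ba^*I}_*\le c_0$ and $0<\eta\le\eta_0$, then
\[
\norm{A-\eta G(A)-\ba^*I}_*~\le~(1-c_1\eta)\norm{A-\ba^*I}_*~.
\]
\end{lemma}
\begin{proof}
Under conjugation by the orthogonal group, $\reals^{d\times d}$ splits into multiples of $I$, symmetric traceless matrices, and antisymmetric matrices. These representations are absolutely irreducible and pairwise non-isomorphic. The derivative of $G$ at $\ba^*I$ is self-adjoint and commutes with conjugation. By Schur's lemma, it acts on tuples of the three types by symmetric $k\times k$ matrices $K^0,K^+,K^-$, applied to the layer index. We claim that their eigenvalues are bounded away from $0$ and $\infty$, and are positive.

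By \eqref{eq:identity}, $H$ is diagonal at $\ba^*$, and $K^0=\nabla^2F(\ba^*)=H$. So for $K^0$ the claim follows from \lemref{lem:factor}.

For $K^\pm$, choose a traceless $B=\pm B^\top$ with $\norm{B}_{\op}\le1$ and $\norm{B}_F^2\ge d-1$, built from $2\times2$ blocks. The eigenvectors $\bv_j$ of $S$ can be taken Haar distributed and independent of the eigenvalues. We have $\E(\bv_j^\top B\bv_j)^2=\Ocal(1/d)$ as $B$ is traceless. Since $\sum_{j,l}(\bv_j^\top B\bv_l)^2=\norm{B}_F^2$, it follows that $\E(\bv_j^\top B\bv_l)^2=(1+o(1))/d$ for $j\ne l$. Thus, for any polynomials $f,h$,
\begin{equation}\label{eq:free}
\E\,\tau\big(f(S)Bh(S)B^\top\big)~\longrightarrow~\int f\,d\mu_\infty\int h\,d\mu_\infty~.
\end{equation}
Let $p_{<i}$, $p_{>i}$ and $p_{(j,i)}$ be the products of $1-a_l^*\lambda$ over $l<i$, $l>i$ and $j<l<i$ respectively. Fix $\bb\in\reals^k$, and let $A_i=a_i^*I+zb_iB$. Then $P_A=p^*(S)-zU+z^2W+\cdots$, where
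\[
U=\sum_ib_i\,p_{>i}(S)BSp_{<i}(S)~,\qquad
W=\sum_{j<i}b_ib_j\,p_{>i}(S)BSp_{(j,i)}(S)BSp_{<j}(S)~.
\]
Since $\ba^*I$ is stationary, differentiating $\frac12\log R$ twice in $z$ gives
\[
L^*\,\tau(B^\top B)\cdot\bb^\top K^\pm\bb~=~\E\,\tau(U^\top U)+2\,\E\,\tau(p^*(S)W)~.
\]
Apply \eqref{eq:free}, now reading the polynomials as their limits. The limit of each summand of $\E\,\tau(p^*(S)W)$ contains the factor $\int p^*\cdot\lambda p_{>i}p_{<j}\,d\mu_\infty$, which vanishes because $p^*\perp\Vcal$. On the other hand,
\[
\E\,\tau(U^\top U)~\longrightarrow~\iint\Big(\sum_ib_i\,p_{>i}(\lambda)\,\lambda'p_{<i}(\lambda')\Big)^2d\mu_\infty(\lambda)\,d\mu_\infty(\lambda')~.
\]
The polynomials $p_{<i}$ have distinct degrees and $\mu_\infty$ has infinite support, so this is positive for $\bb\ne0$. Hence $K^\pm$ converge to positive definite matrices, proving the claim.

Now let $A^0,A^+,A^-$ be the three components of a tuple $A$, and define
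\[
\norm{A}_*~:=~\sum_{s\in\{0,+,-\}}~\sup_{\norm{\bu}_2=\norm{\bv}_2=1}\Big(\sum_i(\bu^\top A_i^s\bv)^2\Big)^{1/2}.
\]
Then $\norm{A}_{\op}\le\norm{A}_*\le4\sqrt k\norm{A}_{\op}$. By the claim, for small $\eta$ the linearized update has $\norm{\cdot}_*$-operator norm at most $1-2c_1\eta$, for a constant $c_1>0$. The remainder has norm $\Ocal(\eta\norm{A-\ba^*I}_*^2)$, so the lemma follows by taking $c_0$ small.
\end{proof}

To prove the second part of the theorem, fix $\eta\le\min\{\eta_0,\bar\eta\}$. By \thmref{thm:main}, the trajectory from $\ba$ for $\mu_\infty$ converges to the limit of $\ba^*$. Over any fixed number of iterations, the trajectory for $\mu_d$ converges to it as $d\to\infty$. Hence there is a $t_0$, independent of $d$, such that the trajectory from $\ba I$ is within $c_0/2$ of $\ba^*I$ at time $t_0$. The update is uniformly Lipschitz near this trajectory. So if $c$ is a small enough constant, any $A(1)$ as in the theorem gives $\norm{A(t_0)-\ba^*I}_*\le c_0$, and from then on \lemref{lem:local} applies.

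\subsection{Proof of \thmref{thm:global}}

The substitution $A_i\mapsto\Sigma^{1/2}A_i\Sigma^{1/2}$ reduces \eqref{eq:risk} to the case $\Sigma=I$, which we assume. We keep the conventions of \secref{sec:prooftrain}, and let $D(S):=P_A-p^*(S)$. No constant below depends on $A$.

\subsubsection{A Good Network Computes the Optimal Polynomial}

\begin{lemma}\label{lem:close}
If $R(A)\le L^*$, then $\E\norm{D(S)}_F^2=\Ocal(1/d)$.
\end{lemma}
\begin{proof}
We can write $D(S)=M(S)S$, where the entries of $M$ are polynomials of degree at most $k-1$ in the entries of $S$. Let $\bar M(S)=\E_O[O^\top M(OSO^\top)O]$ for a Haar orthogonal matrix $O$, and $\bar D(S)=\bar M(S)S$. The map $\bar M$ commutes with orthogonal conjugation. Suppose $S$ is diagonal. Considering sign changes shows that $\bar M(S)$ is diagonal. Considering permutations shows that its $j$-th entry is a polynomial of degree at most $k-1$ in $\lambda_j$ and the other eigenvalues, which is symmetric in the latter and is the same for all $j$. Expressing it through the power sums $\tr(S^l)-\lambda_j^l$, we find that
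\[
\bar D(S)\in\mathrm{span}\{S,\ldots,S^k\}~.
\]
By conjugation, this holds for every $S$.

Let $\xi(S)$ be the squared norm of the projection of $p^*(S)$ on this span, for the inner product $\tau(M_1^\top M_2)$, and let $\nu^2=\E\,\tau(D^\top D)$. The law of $S$ is invariant under conjugation, so $\E\,\tau(p^*(S)D)=\E\,\tau(p^*(S)\bar D)$. By Jensen's inequality, $\E\,\tau(\bar D^\top\bar D)\le\nu^2$. Therefore,
\[
0~\ge~R(A)-L^*~=~\nu^2+2\,\E\,\tau(p^*(S)\bar D)~\ge~\nu^2-2\nu\sqrt{\E\xi}~,
\]
and so $\E\norm{D}_F^2=d\nu^2\le4d\,\E\xi$.

It remains to show that $\E\xi=\Ocal(d^{-2})$. For $1\le l\le k$, the variable $m_l=\tau(p^*(S)S^l)$ has mean zero because $p^*\perp\Vcal$, and has variance $\Ocal(d^{-2})$. The mean of the Gram matrix $(\tau(S^{i+j}))_{i,j=1}^k$ has a positive definite limit. By Chebyshev's inequality, this matrix has least eigenvalue $\Omega(1)$ outside an event $\mathcal{B}$ of probability $\Ocal(d^{-2})$. Outside $\mathcal{B}$ we have $\xi=\Ocal(\sum_lm_l^2)$, whose mean is $\Ocal(d^{-2})$. On $\mathcal{B}$ we use $\xi\le Y:=\tau(p^*(S)^2)$, and
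\[
\E[Y\mathbf{1}_{\mathcal{B}}]~\le~L^*\Pr(\mathcal{B})+\sqrt{\mathrm{Var}(Y)\Pr(\mathcal{B})}~=~\Ocal(d^{-2})~.\qedhere
\]
\end{proof}

\subsubsection{Recovering the Layers}

We use the Fischer inner product $\inner{\cdot,\cdot}_\circ$ on polynomials in the entries of $X$. Distinct monomials are orthogonal in it, and $\norm{X^\alpha}_\circ^2=\alpha!$. For matrices of polynomials, we sum over the entries. This inner product has the following standard properties:
\begin{itemize}
\item Multiplication by $X_{ab}$ is adjoint to the derivative $\partial_{ab}$. By Euler's identity, $\sum_{a,b}\norm{\partial_{ab}f}_\circ^2=m\norm{f}_\circ^2$ if $f$ is homogeneous of degree $m$.
\item It is invariant under orthogonal changes of the variables.
\item If $f$ has degree at most $m$ and $f_m$ is its part of degree $m$, then $\norm{f_m}_\circ^2\le\E f(X)^2$. Indeed, the coefficients of $f_m$ are the degree-$m$ Hermite coefficients of $f$.
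\end{itemize}

\begin{lemma}\label{lem:fischer}
Let $1\le l\le k$, let $M$ be a $d\times d$ matrix of homogeneous polynomials of degree $2l-2$, and let $B\in\reals^{d\times d}$. Then:
\begin{enumerate}
\item $\norm{MS}_\circ=\Omega(\norm{M}_\circ)$.
\item $\norm{S^lB}_\circ=\Theta(\norm{B}_F)$.
\item If $\tr(B)=0$, then $\norm{MS-S^lB}_\circ=\Omega(\norm{B}_F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q,Q'$ be rows of $n$ homogeneous polynomials of degree $m$. By adjointness,
\[
\inner{QXB,Q'X}_\circ=\sum_{a,a',b,b'}B_{bb'}\inner{Q_aX_{ab},Q'_{a'}X_{a'b'}}_\circ
=\tr(B)\inner{Q,Q'}_\circ+\sum_{a,a',b,b'}B_{bb'}\inner{\partial_{a'b'}Q_a,\partial_{ab}Q'_{a'}}_\circ~.
\]
Cauchy-Schwarz and Euler's identity then give
\begin{equation}\label{eq:fischer}
\left|\inner{QXB,Q'X}_\circ-\tr(B)\inner{Q,Q'}_\circ\right|~\le~m\norm{B}_{\op}\norm{Q}_\circ\norm{Q'}_\circ~.
\end{equation}
Summing over rows, the same holds when $Q,Q'$ are $d\times n$ matrices. Taking $B=I$ gives $\norm{QX}_\circ^2\ge(d-m)\norm{Q}_\circ^2$. The same argument applies to $X^\top$, with $n$ in place of $d$. Hence
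\[
\norm{MS}_\circ^2~\ge~\frac{(d-2k)(n-2k)}{n^2}\norm{M}_\circ^2~,
\]
which is the first claim.

As $\norm{I}_\circ^2=d$, the first claim gives $\norm{S^l}_\circ^2=\Omega(d)$. Also $\norm{S^l}_\circ^2\le\E\norm{S^l}_F^2=\Ocal(d)$. By invariance under $X\mapsto XO$, the Gram matrix of the columns of $S^l$ is a multiple of $I$. So $\norm{S^lB}_\circ^2=\norm{S^l}_\circ^2\norm{B}_F^2/d$, which gives the second claim.

For the third, write $S^l=QX$ and $MS=Q'X$, with $Q=S^{l-1}X^\top/n$ and $Q'=MX^\top/n$. By the bounds above, $\norm{Q}_\circ=\Ocal(1)$ and $\norm{Q'}_\circ=\Ocal(d^{-1/2})\norm{MS}_\circ$. By \eqref{eq:fischer} and the second claim,
\[
|\inner{S^lB,MS}_\circ|~=~\Ocal(d^{-1/2})\norm{S^lB}_\circ\norm{MS}_\circ~.
\]
For large $d$, this implies $\norm{MS-S^lB}_\circ^2\ge\frac12\norm{S^lB}_\circ^2$.
\end{proof}

\begin{lemma}\label{lem:recover}
If $\E\norm{D(S)}_F^2=\Ocal(1/d)$, then $\norm{A-\ba^*I}_{\op}=o(1)$ for some ordering of $\ba^*$, uniformly in $A$.
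\end{lemma}
\begin{proof}
By an arbitrarily small perturbation, we may assume that all $A_i$ are invertible. Let $\varepsilon=d^{-1/2}$, $T_j=A_kSA_{k-1}S\cdots A_jS$, and $T_{k+1}=I$. We prove by induction on $j=1,\ldots,k$ that for some scalar $\beta_j\ne0$,
\begin{equation}\label{eq:peel}
\norm{\beta_jT_j-S^{k-j+1}}_\circ~=~\Ocal(\varepsilon)~,
\end{equation}
and that $A_j=\alpha_j(I+E_j)$ for a scalar $\alpha_j$ and a matrix with $\norm{E_j}_{\op}=\Ocal(\varepsilon)$.

The part of $D$ of degree $2k$ in $X$ is $(-1)^k(T_1-(\prod_ia_i^*)S^k)$, so \eqref{eq:peel} holds for $j=1$. Suppose it holds for $j$, and let $l=k-j$. By the first part of \lemref{lem:fischer},
\[
Z:=\beta_jT_{j+1}A_j-S^l\qquad\text{satisfies}\qquad\norm{Z}_\circ=\Ocal(\varepsilon)~.
\]
If $j=k$, this says that $\norm{\beta_kA_k-I}_F=\Ocal(\varepsilon)$, as required. Otherwise, write $A_j^{-1}=bI+B$ with $\tr(B)=0$, so that
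\begin{equation}\label{eq:inverse}
ZA_j^{-1}~=~\left(\beta_jT_{j+1}-bS^l\right)-S^lB~.
\end{equation}
The term in parentheses has the form $MS$. By the third part of \lemref{lem:fischer},
\[
\norm{B}_F~\le~\Ocal(1)\norm{Z}_\circ\norm{A_j^{-1}}_{\op}~\le~\Ocal(\varepsilon)\left(|b|+\norm{B}_F\right).
\]
For large $d$, this forces $b\ne0$ and $\norm{B}_F=\Ocal(\varepsilon)|b|$. So $A_j$ has the required form, with $\alpha_j=1/b$. Dividing \eqref{eq:inverse} by $b$ and using the second part of \lemref{lem:fischer}, we obtain \eqref{eq:peel} for $j+1$, with $\beta_{j+1}=\beta_j/b$. This completes the induction.

It remains to identify $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_k)$. Let $\Pi=\prod_i(1+|\alpha_i|)$. Expanding the product gives $\norm{P_A-p_{\boldsymbol\alpha}(S)}_{\op}\le\Ocal(\varepsilon)\,\Pi\,(1+\norm{S}_{\op})^k$. Together with the hypothesis, this gives
\[
\norm{p_{\boldsymbol\alpha}-p^*}~=~\Ocal(\varepsilon)\,\Pi~.
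\]
On the other hand, Assumption \ref{assump:mu} and \lemref{lem:factor} give $\norm{(1-\alpha\lambda)r}\ge\max\{1/\chi,\sigma|\alpha|\}\norm{r}$ when $\deg r\le k-1$. Hence $\norm{p_{\boldsymbol\alpha}}=\Omega(\Pi)$. Since $\norm{p^*}\le1$, we conclude that $\Pi=\Ocal(1)$, and so the coefficients of $p_{\boldsymbol\alpha}$ are within $\Ocal(\varepsilon)$ of those of $p^*$. They are also the coefficients of the monic polynomial $\prod_i(x-\alpha_i)$, and the lemma follows from the continuity of its roots.
\end{proof}

\subsubsection{Completing the Proof}

The set $\{A:R(A)\le L^*\}$ is closed, and contains the $k!$ rearrangements of $\ba^*I$, each of which has loss $L^*$. By Lemmas \ref{lem:close} and \ref{lem:recover}, for large $d$ this set lies in the union of their neighborhoods from \lemref{lem:local}. It is therefore compact, so $R$ attains its minimum, and every global minimizer is a stationary point in one of these neighborhoods. By \lemref{lem:local}, the only stationary point in such a neighborhood is its center. This proves the first statement.

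For the second, the numbers $1/a_j^*$ converge to the zeros of the $k$-th orthogonal polynomial of $\lambda\,d\mu_\infty$. This measure is a semicircle law with center $1+\gamma$ and radius $2\sqrt\gamma$. Its orthogonal polynomials are the rescaled Chebyshev polynomials of the second kind, whose zeros are $1+\gamma+2\sqrt\gamma\cos(j\pi/(k+1))$ for $j=1,\ldots,k$.

\end{document}
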